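# Hidden Memory in the Classification of Sets: Error Exponents and Minimax Limits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $m$ independent observations from one of two well-conditioned normal classes at distance $D$ can be classified with error $\exp(-cmD^2)$. We study how much of this gain survives when the set is a Gaussian linear process whose coefficient rows decay like $t^{-\nu}$, as in Ren, Jung and Qiao (2022). For $\nu>1$, the short-range case, the worst-case Bayes exponent can be polynomially smaller than $mD^2$. We determine it, pair by pair, through semidefinite programs. The formula is sharp up to constants when the covariances are equal, and up to a factor $\log^2(2m)$ when their Frobenius distance is below a fixed constant. We also find the minimax separation when the classes differ only through an $s$-sparse linear coefficient, or only through an $s$-sparse quadratic coefficient. With $N$ training sets per class in dimension $p$, its square is of order
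$$(s^{1/a}/m)^{\min(a,1)}+s\log p/(Nm),$$
where $a=2\nu-1$ and $a=4\nu-2$, respectively. This holds for $\nu>1/2$, $a\ne1$, $N\ge\log p$ and $s\le\min(m^a,p^{1/3})$.

*Key words and phrases:* Bayes risk, linear process, minimax lower bound, semidefinite programming, set classification.

## 1. Introduction

In many classification tasks the labelled object is a group of measurements, such as the nuclei of one tissue sample (Jung and Qiao, 2014). Ren, Jung and Qiao (2022), hereafter RJQ, quantified the value of such groups. For independent normal observations, the Bayes risk decays exponentially in $mD^2$, with constants free of the dimension. Classes that are nearly indistinguishable from one observation are therefore easy to separate from a large set.

Measurements on one object are seldom independent. In their supplement, RJQ model each set as a vector linear process and bound the rows of its coefficient matrices by a multiple of $t^{-\nu}$. For $\nu>1$, the linear and quadratic coefficients of their CLIPS classifier are estimated at the same rates as under independence, and CLIPS approaches the risk of an oracle rule. They do not bound the risk of that oracle, or the Bayes risk. This leaves open whether a large dependent set is useful at all.

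We show that it need not be, however large $\nu$ is. A direction spread evenly over $s$ coordinates can stay correlated for $s^{1/(2\nu-1)}$ steps while every coordinate obeys the decay condition and the covariance matrix is the identity. We call this *hidden memory*. Its cost depends on the shape of the class difference as well as on its size.

There are three main results.

1. For $\nu>1$, Theorem 1 gives the worst-case Bayes exponent of a given pair of well-conditioned normal marginals. The lower bound on the risk requires a covariance difference of small Frobenius norm, and the covariance term is determined up to $\log^2(2m)$. Some logarithmic loss is unavoidable for our formula.
2. For $\nu>1$ and weak signals, Theorem 2 shows that a rule based on the sample mean and covariance of the set reaches the resulting threshold for consistency, up to the same factor. The rule uses $\nu$ and the marginals, but not the dependence. Proposition 2 gives an example in which its risk tends to zero while that of the CLIPS oracle tends to $1/2$.
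3. Theorem 3 gives the minimax separation with training data, for sparse location and sparse scatter problems, in the range stated in the abstract. It covers both short and long memory.

The row-wise decay condition is common in high-dimensional time series (Chen, Xu and Wu, 2016; Zhai, Kolar and Wu, 2026). Conditions of this kind have mostly been used to control entrywise errors (Shu and Nan, 2019) or projections of bounded $\ell_1$ norm (Steland and von Sachs, 2017). Basu and Michailidis (2015) and Liu, Gao and Samworth (2021) measure dependence in operator norm instead, which treats all directions alike. For independent data, limits of sparse classification are given by Ingster, Pouet and Tsybakov (2009) and Cai and Zhang (2021), and the trade-off between training and test sizes by Gerber and Polyanskiy (2022). Wang, Yang and Tsybakov (2024) use block-correlated noise in lower bounds for sparse vector models. We know of no earlier matching bounds for classification under row-wise decay.

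Section 2 treats the Bayes risk. Section 3 defines two classifiers, and Section 4 gives their properties. All proofs are in the supplementary material that follows.

## 2. Set Classification under Time Series Structures

### 2.1 The Model

The two classes are equally likely, and all sets have size $m$. Given the label $y\in\{1,2\}$, the set $\mathcal X=(X_1,\dots,X_m)$ follows
$$X_i=\mu_y+\sum_{t\ge0}A_{yt}\xi_{i-t},\qquad \Sigma_y=\sum_{t\ge0}A_{yt}A_{yt}^\top. \tag{2.1}$$
The $A_{yt}$ are $p\times p$ matrices, and the $\xi_i$ are independent $N(0,I_p)$ vectors. The following two conditions, taken from RJQ, are assumed throughout.

**Condition 1.** $C_e^{-1}I\preceq\Sigma_y\preceq C_eI$ for $y=1,2$.

**Condition 2.** For a fixed $\nu>1/2$, every row of $A_{yt}$ has Euclidean norm at most $C_{TS}(1+t)^{-\nu}$.

We take $C_e\ge2$ and $C_{TS}^2\ge C_e$, so independent sampling is always allowed. Positive constants $c,C,c_0,c_1$ depend only on $(\nu,C_e,C_{TS})$, as do those implied by $\asymp$. Write
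$$\alpha=2\nu-1,\qquad \delta=\mu_2-\mu_1,\qquad \Delta=\Sigma_2-\Sigma_1,\qquad D^2=\|\delta\|^2+\|\Delta\|_F^2 .$$
The coefficients estimated by CLIPS are $\beta=\Sigma_1^{-1}\mu_1-\Sigma_2^{-1}\mu_2$ and $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$. Condition 1 gives $\|\nabla\|_F\asymp\|\Delta\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle H,M\rangle=\operatorname{tr}(H^\top M)$. A unit vector is *flat on $s$ coordinates* if $s$ of its entries equal $s^{-1/2}$.

For the simplest case of hidden memory, let $T\le m$ be a positive integer and let $u$ be flat on $s\ge T^\alpha$ coordinates. Put
$$A_0=I-uu^\top+T^{-1/2}uu^\top,\qquad A_t=T^{-1/2}uu^\top\ \ (1\le t<T),\qquad A_t=0\ \ (t\ge T). \tag{2.2}$$
Then $\Sigma=I$, and Condition 2 holds because $(sT)^{-1/2}\le T^{-\nu}$. Yet the set mean satisfies
$$\operatorname{var}(u^\top\bar X)=\frac1m\sum_{|l|<T}\Big(1-\frac{|l|}m\Big)\Big(1-\frac{|l|}T\Big)\ge\frac{2T}{3m}. \tag{2.3}$$
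This concerns only one statistic. A rule that sees the ordered set could filter it first, so a lower bound for all rules needs a different construction.

### 2.2 Bayes Risk

Let $\theta=(\mu_1,\mu_2,\Sigma_1,\Sigma_2)$, and let $\mathcal A(\theta)$ consist of the arrays $A=(A_{yt})$ that satisfy (2.1) and Condition 2. Let $R_B(\theta,A)$ be the Bayes risk when $\theta$, $A$ and the order of the observations are all known. We study
$$R^*(\theta)=\sup_{A\in\mathcal A(\theta)}R_B(\theta,A).$$
A lower bound on $R^*$ applies to the worst-case risk of every classifier, whatever the amount of training data.

For a vector or matrix $M$ with $p$ rows, define
$$K_T^2(M)=\min\big\{\operatorname{tr}\{M^\top(I+Q)^{-1}M\}:\ Q\succeq0,\ \max_iQ_{ii}\le T^{-\alpha}\big\}. \tag{2.4}$$
This is the signal left after adding the most harmful noise of variance $T^{-\alpha}$ per coordinate. That is the order of variance which Condition 2 allows beyond lag $T$. With $T_j=2^j$ and $J=\lfloor\log_2m\rfloor$, put
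$$\Lambda(M)=\max_{0\le j\le J}\frac m{T_j}K_{T_j}^2(M),\qquad \Lambda_+(M)=\Big\{\sum_{j=0}^J\Big(\frac m{T_j}\Big)^{1/2}K_{T_j}(M)\Big\}^2 .$$
Thus $\Lambda\le\Lambda_+\le(1+\log_2m)^2\Lambda$.

**Theorem 1.** *Let $\nu>1$.*

*(i) For every $\theta$,*
$$R^*(\theta)\le\tfrac12\exp[-c\{D^2+\Lambda(\delta)+\Lambda(\Delta)\}].$$

*(ii) There is $c_0>0$ such that, if $\|\Delta\|_F\le c_0$ and $F_+=D^2+\Lambda(\delta)+\Lambda_+(\Delta)$, then*
$$R^*(\theta)\ge\max\{\tfrac14e^{-CF_+},\ \tfrac12-CF_+^{1/2}\}.$$

In the following two cases the exponent is explicit and no logarithm is lost. Let $|\delta|_{(1)}\ge|\delta|_{(2)}\ge\cdots$ be the ordered absolute entries of $\delta$.

**Corollary 1.** *Let $\nu>1$. Then $\frac14e^{-CF}\le R^*(\theta)\le\frac12e^{-cF}$ in each of the following cases.*

*(i) $\Delta=0$ and*
$$F=\max_{1\le k\le p}\Big\{\max\big(1,\ mk^{-1/\alpha}\big)\sum_{i\le k}|\delta|_{(i)}^2\Big\}.$$

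*(ii) $\delta=0$, $\|\Delta\|_F\le c_0$, and $\Delta^2$ is a multiple of a rank-$r$ orthogonal projection with $k$ diagonal entries equal to $r/k$ and the rest zero. Here*
$$F=\max\{1,\ m(r/k)^{1/\alpha}\}\,\|\Delta\|_F^2.$$

A mean difference spread evenly over $k$ coordinates thus has effective set size $\max(1,m/k^{1/\alpha})$. Once $k\ge m^\alpha$, the exponent for the whole set is of the same order as for one observation. For the covariance differences in (ii), what matters is the number of coordinates per unit of rank. A diagonal difference keeps the exponent $mD^2$, and a rank-one difference loses the most.

The next result shows that $\Lambda_+$ cannot be replaced by $\Lambda$ in Theorem 1(ii).

**Proposition 1.** *Let $\nu>1$. For each $m\ge2$ there are $p$ and $\theta$ with $\delta=0$, $\|\Delta\|_F\le c_0$ and $\Lambda(\Delta)\le C\sqrt m$, such that $R^*(\theta)\le\exp(-c\sqrt m\log m)$.*

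We do not know whether the largest possible loss is of order $\log m$ or $\log^2m$. We also give no pair-by-pair formula for $\nu\le1$.

## 3. Methodologies

### 3.1 Known Marginals: An Approach via Semidefinite Programming

For $H$ with $p$ rows, define
$$\omega^2(H)=\max_{Q\succeq0,\ Q_{ii}\le1}\operatorname{tr}(H^\top QH),\qquad |H|_T^2=\|H\|_F^2+T^{-\alpha}\omega^2(H).$$
For a vector, $\omega(h)=\|h\|_1$. In general, semidefinite duality gives $\omega^2(H)=\min\{\sum_id_i: HH^\top\preceq\operatorname{diag}(d)\}$.

The objective in (2.4) equals $\max_H[2\langle H,M\rangle-\operatorname{tr}\{H^\top(I+Q)H\}]$. The bracket is concave in $H$ and linear in $Q$, and $Q$ ranges over a compact convex set. Exchanging the minimum and maximum, and then optimizing the scale of $H$, gives
$$K_T(M)=\max\{\langle H,M\rangle:\ |H|_T\le1\}. \tag{3.1}$$
This is a semidefinite program. Optimizing a detector against a least favourable covariance is a classical idea (Verdú and Poor, 1984; Juditsky and Nemirovski, 2016). What is needed here is the right family of covariance constraints, one for each time scale.

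Let $h$ solve (3.1) for $M=\delta$ at a scale attaining $\Lambda(\delta)$. Let $H$ solve it for $M=\Delta$ at a scale attaining $\Lambda(\Delta)$. Put $\bar\mu=(\mu_1+\mu_2)/2$ and $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$. Let $\bar x$ and $S$ be the mean and covariance, with divisor $m$, of the set to be classified. The rule $\phi_{SDP}$ chooses Class 2 when $g>0$, where
$$g=\begin{cases}h^\top(\bar x-\bar\mu),&\Lambda(\delta)^2\ge\Lambda(\Delta),\\[2pt] \big\langle H,\ S+(\bar x-\bar\mu)(\bar x-\bar\mu)^\top-\bar\Sigma-\delta\delta^\top/4\big\rangle,&\text{otherwise.}\end{cases}$$
Like CLIPS, it depends on the set only through $\bar x$ and $S$.

### 3.2 Unknown Sparse Differences

Suppose now that $N$ independent training sets are available from each class. We consider two parameter spaces, each denoted $\Theta(s,\rho)$.

- **Location:** $\Sigma_1=\Sigma_2$, $\beta$ has at most $s$ nonzero entries, and $\|\delta\|\ge\rho$. Put $a=2\nu-1$ and $\Phi(\mathcal X)=\bar X$.
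- **Scatter:** $\mu_1=\mu_2=0$, $\nabla$ has at most $s$ nonzero entries, and $\|\Delta\|_F\ge\rho$. Put $a=4\nu-2$ and $\Phi(\mathcal X)=m^{-1}\sum_iX_iX_i^\top$.

Let $\hat\Phi_y$ be the average of $\Phi$ over the training sets of Class $y$. Using a program of the type in Plan and Vershynin (2013), take
$$\hat H\in\arg\max\{\langle H,\hat\Phi_2-\hat\Phi_1\rangle:\ \|H\|_F\le1,\ \|H\|_1\le\sqrt s\}. \tag{3.2}$$
The rule $\hat\phi$ assigns a new set $\mathcal X^\dagger$ to Class 2 when $\langle\hat H,\Phi(\mathcal X^\dagger)-(\hat\Phi_1+\hat\Phi_2)/2\rangle>0$. It uses $s$ but not $\nu$.

## 4. Theoretical Properties

Let $R(\phi;\theta,A)$ be the misclassification probability of $\phi$, averaged over any training data.

**Theorem 2.** *If $\nu>1$ and $\|\delta\|\le1$, then*
$$\sup_{A\in\mathcal A(\theta)}R(\phi_{SDP};\theta,A)\le C\exp[-c\{\Lambda(\delta)+\Lambda(\Delta)\}^{1/2}].$$
*If also $\Delta=0$, the bound improves to $\exp\{-c\Lambda(\delta)\}$.*

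Consider weak signals, $D\to0$. The rule $\phi_{SDP}$ is uniformly consistent when $\Lambda(\delta)+\Lambda(\Delta)\to\infty$. When $\Lambda(\delta)+\Lambda(\Delta)\log^2(2m)\to0$, Theorem 1 shows that the worst-case Bayes risk tends to $1/2$. So knowing the order and the dependence moves the worst-case threshold by at most a logarithmic factor.

The CLIPS oracle does not reach this threshold. When $\nabla=0$, it compares $\beta^\top\bar x$ with a constant.

**Proposition 2.** *Let $\nu>1$. For an integer $T\ge2$, put $s=\lceil T^\alpha\rceil$, $m=\lceil s\sqrt T\rceil$ and $p=s+1$. Let $u$ be flat on the last $s$ coordinates, and take $\Sigma_1=\Sigma_2=I$, $\mu_1=0$ and $\mu_2=s^{-1/2}(e_1+u)$. Under (2.2), every rule based on $\beta^\top\bar x$ alone has risk at least $1/2-CT^{-1/4}$. For every $A\in\mathcal A(\theta)$, the risk of $\phi_{SDP}$ is at most $\exp(-c\sqrt T)$.*

Here $\|\beta\|_1\le2$ and both precision matrices are the identity, so the norm bounds assumed by RJQ hold.

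We turn to learned rules. Put
$$v_a(s)=(s^{1/a}/m)^{\min(a,1)},\qquad \rho_*^2=v_a(s)+\frac{s\log p}{Nm}.$$

**Theorem 3.** *Consider the location or the scatter problem. Suppose that $\nu>1/2$, $a\neq1$, $p\ge2$, $N\ge\log p$ and $1\le s\le\min(m^a,p^{1/3})$. Let the suprema below range over $\theta\in\Theta(s,L\rho_*)$ and $A\in\mathcal A(\theta)$.*

*(i) For $L\ge1$, $\ \sup R(\hat\phi;\theta,A)\le Ce^{-cL}$.*

*(ii) For $0<L\le c$, $\ \inf_\phi\sup R(\phi;\theta,A)\ge1/2-CL$, where the infimum is over all trained classifiers.*

The squared minimax separation therefore has the following order.

| Problem | Faster decay | Slower decay |
|---|---|---|
| Location | $\dfrac{s^{1/(2\nu-1)}}m+\dfrac{s\log p}{Nm}$, for $\nu>1$ | $\dfrac s{m^{2\nu-1}}$, for $\frac12<\nu<1$ |
| Scatter | $\dfrac{s^{1/(4\nu-2)}}m+\dfrac{s\log p}{Nm}$, for $\nu>\frac34$ | $\dfrac s{m^{4\nu-2}}$, for $\frac12<\nu<\frac34$ |

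**Remark 1.** With independent observations and unlimited training, a squared separation of order $1/m$ suffices at every sparsity. Under Condition 2, a power of $s$ remains for every finite $\nu$. When $a>1$, training sets beyond $N\asymp s^{1-1/a}\log p$ no longer improve the rate.

**Remark 2.** Theorem 3(i) needs neither of RJQ's $\ell_1$ bounds, on the matrices $\Sigma_y^{-1}$ and the vectors $\Sigma_y^{-1}\mu_y$. The pairs used for the scatter lower bound satisfy both bounds. Those used for the location lower bound do so when $s\rho_*^2$ is bounded.

**Remark 3.** RJQ control $h^\top\bar X$ through $\|h\|_1$ and remark that $\|h\|$ cannot replace it. For $\nu>1$, the correct order lies between the two. Lemma 1(i) below, with $T=\lceil(\|h\|_1/\|h\|)^{2/\alpha}\rceil$, gives
$$\operatorname{sd}(h^\top\bar X)\le Cm^{-1/2}\|h\|^{1-1/\alpha}\|h\|_1^{1/\alpha}.$$
By (2.3), this order is attained by flat vectors on at most $m^\alpha$ coordinates.

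# Supplementary Material

## S1. Proofs of Main Results

We use two standard facts. First, if $Y$ is a polynomial of degree at most two in jointly normal variables, then (Janson, 1997, Theorem 6.7)
$$\operatorname{pr}\{|Y-\mathbb EY|>x\operatorname{sd}(Y)\}\le Ce^{-cx},\qquad x>0. \tag{S1.1}$$
Second, let $\mathrm{KL}$ be the Kullback–Leibler divergence of the Class 1 law of a set from the Class 2 law. The Bretagnolle–Huber and Pinsker inequalities (Tsybakov, 2009, Section 2.4) give
$$R_B\ge\max\{\tfrac14e^{-\mathrm{KL}},\ \tfrac12-(\mathrm{KL}/8)^{1/2}\}. \tag{S1.2}$$

The upper bounds rest on Lemma 1, and the lower bounds on Lemma 2.

**Lemma 1.** *Let $U_i=\sum_tA_t\xi_{i-t}$, where the $A_t$ are $p\times d$ for some $d$ and the $\xi_i$ are independent $N(0,I_d)$. Suppose that Condition 2 holds and $\operatorname{cov}(U_i)\preceq C_eI$. Put $q(H)=m^{-1}\sum_{i\le m}U_i^\top HU_i$.*

*(i) Let $\nu>1$, let $T$ be a positive integer, and let $|H|_T\le1$. Then $\sum_t\|A_t^\top H\|_F\le C\sqrt T$. Moreover, $\operatorname{var}(H^\top\bar U)\le CT/m$ if $H$ is a vector, and $\operatorname{var}q(H)\le CT/m$ if $H$ is square.*

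*(ii) Let $\|H\|_F\le1$ and $\|H\|_1\le\sqrt s$. If $H$ is a vector, then $\operatorname{var}(H^\top\bar U)\le Cv_a(s)$ with $a=\alpha$. If $H$ is square, then $\operatorname{var}q(H)\le Cv_a(s)$ with $a=2\alpha$. In each case we assume $a\ne1$ and $1\le s\le m^a$.*

**Lemma 2.** *There is $c_1>0$ with the following property. Let $\Gamma_0,\dots,\Gamma_J\succeq0$ satisfy $\sum_j\Gamma_j\preceq I$ and $\max_i(\Gamma_j)_{ii}\le T_j^{-\alpha}$. Suppose that*
$$\delta=\sum_j\Gamma_j^{1/2}w_j,\qquad \Delta=\sum_j\Gamma_j^{1/2}W_j\Gamma_j^{1/2},$$
*where the $W_j$ are symmetric and $\|W_j\|_{op}\le c_1$. Then some $A\in\mathcal A(\theta)$ has*
$$\mathrm{KL}\le C\Big\{\max_j\frac m{T_j}\|w_j\|^2+\sum_j\frac m{T_j}\|W_j\|_F^2\Big\}.$$

### Proof of Theorem 1

**(i)** Fix $A$. Stack the set into a vector with law $N(d_y,\mathbf C_y)$ in Class $y$. Put $d=d_2-d_1$ and $\bar{\mathbf C}=(\mathbf C_1+\mathbf C_2)/2$.

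Suppose first that both $\mathbf C_y$ are nonsingular, and let $G=\bar{\mathbf C}^{-1/2}(\mathbf C_2-\mathbf C_1)\bar{\mathbf C}^{-1/2}/2$. The Bhattacharyya bound (Kailath, 1967) gives
$$-\log(2R_B)\ge\tfrac18d^\top\bar{\mathbf C}^{-1}d-\tfrac14\log\det(I-G^2)\ge\tfrac18d^\top\bar{\mathbf C}^{-1}d+\tfrac14\|G\|_F^2 .$$
Let $V\sim N(0,\bar{\mathbf C})$. For symmetric $B$, we have $\operatorname{var}(V^\top BV)=2\|\bar{\mathbf C}^{1/2}B\bar{\mathbf C}^{1/2}\|_F^2$. Hence, by the Cauchy–Schwarz inequality, for any vector $b$ and symmetric $B$,
$$-\log(2R_B)\ge\frac{(b^\top d)^2}{8\operatorname{var}(b^\top V)}+\frac{\langle B,\mathbf C_2-\mathbf C_1\rangle^2}{8\operatorname{var}(V^\top BV)}, \tag{S1.3}$$
with $0/0=0$. In the singular case, add independent $N(0,\epsilon I)$ noise to the data, which cannot decrease the Bayes risk, and let $\epsilon\to0$.

The vector $V=(V_1,\dots,V_m)$ has the law of a linear process with coefficients $[A_{1t},A_{2t}]/\sqrt2$, so Lemma 1 applies to it. Take $h$ and $H$ as in Section 3.1. Choose $b$ and $B$ so that $b^\top V=h^\top\bar V$ and $V^\top BV=m^{-1}\sum_iV_i^\top HV_i$. By (3.1) and Lemma 1(i), the right side of (S1.3) is at least $c\{\Lambda(\delta)+\Lambda(\Delta)\}$.

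The choices $b^\top V=\delta^\top V_1$ and $V^\top BV=V_1^\top\Delta V_1$ give the bound $cD^2$. Averaging the two bounds proves (i).

**(ii)** We split the signal across time scales, in the manner of the fundamental lemma of real interpolation (Bergh and Löfström, 1976), and then apply Lemma 2.

*Step 1: a partition of the identity.* Let $M$ be $\delta$ or $\Delta$, and let $Q_j$ attain $K_{T_j}^2(M)$ in (2.4). Put $P_0=I$, $P_{J+1}=0$ and
$$P_j=I-\Big(I+\sum_{l=j}^JQ_l\Big)^{-1},\qquad 1\le j\le J.$$
Inversion reverses the semidefinite order, so $P_0\succeq P_1\succeq\dots\succeq P_{J+1}$. Since $P_j\preceq\sum_{l\ge j}Q_l$ for $j\ge1$, and $\alpha>1$, we have $(P_j)_{ii}\le2T_j^{-\alpha}$ for all $j$.

Put $E_j=P_j-P_{j+1}\succeq0$ and $\kappa_j=\|E_j^{1/2}M\|_F$. Then $\sum_jE_j=I$ and $\sum_j\kappa_j^2=\|M\|_F^2$. For $j<J$, we have $E_j\preceq I-P_{j+1}\preceq(I+Q_{j+1})^{-1}$. Therefore
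$$\frac m{T_j}\kappa_j^2\le\frac{2m}{T_{j+1}}K_{T_{j+1}}^2(M)\quad(j<J),\qquad \frac m{T_J}\kappa_J^2\le2\|M\|_F^2. \tag{S1.4}$$
From now on, primed symbols refer to $M=\delta$ and unprimed symbols to $M=\Delta$.

*Step 2: decomposing the signal.* Let $\bar P_j=(P_j+P_{j+1})/2$. Telescoping gives
$$\delta=\sum_jE_j'\delta,\qquad \Delta=\sum_j(P_j\Delta P_j-P_{j+1}\Delta P_{j+1})=\sum_j(E_j\Delta\bar P_j+\bar P_j\Delta E_j).$$
Put $x_j=\kappa_j/\sqrt{T_j}$ and
$$\lambda_j=\frac{\kappa_j^2}{\|\Delta\|_F^2}+\frac{x_j}{\sum_lx_l},\qquad \Gamma_j=\frac{E_j'+E_j+\lambda_j\bar P_j}8,$$
with $\lambda_j=0$ if $\Delta=0$. Since $\sum_j\lambda_j\le2$, we have $\sum_j\Gamma_j\preceq I$ and $(\Gamma_j)_{ii}\le T_j^{-\alpha}$.

If $ZZ^\top\preceq b\Gamma$, then $Z=\Gamma^{1/2}O$ for some $O$ with $\|O\|_{op}\le\sqrt b$. Apply this to $(E_j')^{1/2}$, to $E_j^{1/2}$ and, when $\kappa_j>0$, to $\bar P_j$, using $\bar P_j^2\preceq\bar P_j$. Call the resulting matrices $O_j'$, $O_j$ and $\bar O_j$. Their norms are at most $\sqrt8$, $\sqrt8$ and $(8/\lambda_j)^{1/2}$.

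The representations required by Lemma 2 now hold with
$$w_j=O_j'(E_j')^{1/2}\delta,\qquad W_j=O_jE_j^{1/2}\Delta\bar O_j^\top+\bar O_j\Delta E_j^{1/2}O_j^\top,$$
where $W_j=0$ if $\kappa_j=0$.

*Step 3: the divergence.* We have $\|w_j\|^2\le8(\kappa_j')^2$. For $\kappa_j>0$,
$$\|W_j\|_F\le16\kappa_j\lambda_j^{-1/2}\le16\|\Delta\|_F.$$
So Lemma 2 applies with $c_0=c_1/16$. Using $\lambda_j\ge x_j/\sum_lx_l$, we also have
$$\sum_j\frac m{T_j}\|W_j\|_F^2\le256\,m\Big(\sum_jx_j\Big)^2 .$$
By (S1.4), it follows that $\mathrm{KL}\le CF_+$. Now apply (S1.2). ∎

### Proof of Corollary 1

**(i)** Let $G_k^2=\sum_{i\le k}|\delta|_{(i)}^2$ and $k(T)=\min(p,\lfloor T^\alpha\rfloor)$. We claim that $K_T(\delta)\asymp G_{k(T)}$, a version of the formula of Holmstedt (1970).

Taking $h$ in (3.1) proportional to the $k(T)$ largest entries of $\delta$ gives $K_T(\delta)\ge G_{k(T)}/\sqrt2$. Conversely, for a feasible $h$, these entries contribute at most $G_{k(T)}$ to $h^\top\delta$. Any remaining entries contribute at most $\|h\|_1G_{k(T)}/k(T)^{1/2}\le\sqrt2G_{k(T)}$. This proves the claim.

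Since $1/T\le k(T)^{-1/\alpha}$, we obtain $\|\delta\|^2+\Lambda(\delta)\le CF$. For the reverse inequality, fix $k\le p$. If $k^{1/\alpha}>T_J$, the $k$th term of $F$ is at most $2\|\delta\|^2$. Otherwise some $T_j$ lies in $[k^{1/\alpha},2k^{1/\alpha}]$, and that term is at most $C\Lambda(\delta)$. Apply Theorem 1.

**(ii)** Let $P$ be the projection and put $x=(k/r)^{1/\alpha}$. The matrix $Q=(x/T)^\alpha P$ is feasible in (2.4). Also $\omega^2(\Delta)\le x^\alpha D^2$, because $P$ is dominated by the coordinate projection on its support. Using $Q$ in (2.4) and $H\propto\Delta$ in (3.1) gives
$$K_T^2(\Delta)=D^2/\{1+(x/T)^\alpha\}.$$
Hence
$$(m/T)K_T^2(\Delta)\asymp(mD^2/x)\min\{(T/x)^{\alpha-1},\ x/T\}.$$
Summing two geometric series gives $\Lambda_+(\Delta)\le CmD^2/x$. If $x\le m$, a scale $T_j\in(x/2,x]$ gives $\Lambda(\Delta)\ge cmD^2/x$. If $x>m$, then $F=D^2$. Apply Theorem 1. ∎

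### Proof of Proposition 1

For $0\le j<n=\lfloor J/2\rfloor+1$, let the $u_j$ be flat on disjoint blocks of $k_j=\lceil T_j^\alpha\rceil$ coordinates. Take $\Sigma_1=I$ and $\Delta=b\sum_j\sqrt{T_j}u_ju_j^\top$, where $b=cm^{-1/4}$. For small $c$, we have $\|\Delta\|_F\le\min(c_0,1)$.

The choice $Q=T^{-\alpha}\sum_jk_ju_ju_j^\top$ gives
$$K_T^2(\Delta)\le b^2\sum_jT_j\min\{1,(T/T_j)^\alpha\}\le Cb^2T.$$
So $\Lambda(\Delta)\le C\sqrt m$.

Fix $A$ and let $V$ be as in (S1.3). Let $C_{jl}$ be the cross-covariance matrix of $(u_j^\top V_i)_{i\le m}$ and $(u_l^\top V_i)_{i\le m}$. Since $|u_j|_{T_j}\le\sqrt3$, Lemma 1(i) applied to the coefficients $\bar A_t$ of $V$ gives
$$\|C_{jj}\|_{op}\le\Big(\sum_t\|\bar A_t^\top u_j\|\Big)^2\le CT_j.$$
Thus $\|C_{jl}\|_F^2\le\|C_{jj}\|_{op}\operatorname{tr}C_{ll}\le CmT_j$, and the same holds with $j$ and $l$ exchanged.

For $H=\sum_jT_j^{-1/2}u_ju_j^\top$, we have $\langle H,\Delta\rangle=bn$ and
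$$\operatorname{var}\Big(\frac1m\sum_iV_i^\top HV_i\Big)=\frac2{m^2}\sum_{j,l}\frac{\|C_{jl}\|_F^2}{\sqrt{T_jT_l}}\le\frac Cm\sum_{j,l}2^{-|j-l|/2}\le\frac{Cn}m.$$
Inequality (S1.3) now gives $-\log(2R_B)\ge cmb^2n\ge c\sqrt m\log m$. ∎

### Proof of Theorem 2

In the linear case, let $T$ be the scale used for $h$. Then $g$ is normal with mean $\pm K_T(\delta)/2$ and variance at most $CT/m$. The risk is therefore at most $\exp\{-c\Lambda(\delta)\}$, which proves the last assertion.

For the first assertion we may assume $\Lambda(\delta)+\Lambda(\Delta)\ge2$. In the linear case this implies $\Lambda(\delta)\ge1$, so $2\Lambda(\delta)^2\ge\Lambda(\delta)+\Lambda(\Delta)$, and we are done.

In the quadratic case, $\Lambda(\Delta)\ge\max\{1,\Lambda(\delta)^2\}$. Let $T$ be the scale used for $H$, and let $U_i=X_i-\mu_y$. With the upper signs for Class 2,
$$g=\pm\tfrac12K_T(\Delta)+\{q(H)-\mathbb Eq(H)\}\pm\tfrac12(H\delta+H^\top\delta)^\top\bar U,$$
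where $K_T^2(\Delta)=(T/m)\Lambda(\Delta)$. The middle term has variance at most $CT/m$ by Lemma 1(i).

For each unit vector $z$, we have $|Hz|_T\le|H|_T\le1$. This has two consequences. First, $\operatorname{var}\{(H\delta)^\top\bar U\}\le CT/m$, because $\|\delta\|\le1$. Second, $\|H^\top\delta\|=\max_z(Hz)^\top\delta\le K_T(\delta)$, and so
$$\operatorname{var}\{(H^\top\delta)^\top\bar U\}\le C_eK_T^2(\delta)\le C_e(T/m)\Lambda(\delta).$$
The last term of $g$ is therefore normal with variance at most $C(T/m)\Lambda(\Delta)^{1/2}$.

An error requires one of the two random terms to reach $K_T(\Delta)/4$ in absolute value. By (S1.1) for the middle term and the normal tail bound for the last, this has probability at most $C\exp\{-c\Lambda(\Delta)^{1/2}\}$. Since $\Lambda(\Delta)\ge\Lambda(\delta)$, the result follows. ∎

### Proof of Proposition 2

The statistic $\beta^\top\bar X$ is a nonzero multiple of $(e_1+u)^\top\bar X$. The latter is normal, and its two class means differ by $2s^{-1/2}$. Under (2.2), $e_1^\top\bar X$ and $u^\top\bar X$ are independent. Since $m\ge T$, (2.3) shows that the common variance is at least $2T/(3m)$.

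The squared standardized shift is thus at most $6m/(sT)\le12T^{-1/2}$, and Pinsker's inequality gives the first claim.

Taking $e_1/\sqrt2$ in (3.1) at scale one gives $\Lambda(\delta)\ge m/(2s)\ge\sqrt T/2$. The second claim follows from Theorem 2. ∎

### Proof of Theorem 3

Write $\rho=L\rho_*$ and $v=v_a(s)$. Note that $v\le1$.

**(i)** Let $\Phi_y$ be the mean of $\Phi$ in Class $y$, and let $\epsilon=\max_y\|\hat\Phi_y-\Phi_y\|_\infty$. By Lemma 1(ii) with $s=1$ and by (S1.1), each centred entry of $\Phi$ is sub-exponential with scale $C\{v_a(1)\}^{1/2}$.

Apply Bernstein's inequality over the $N$ independent sets (Vershynin, 2012, Proposition 5.16), and take a union bound over entries and classes. Since $N\ge\log p$, for $x\ge1$,
$$\operatorname{pr}\big[\epsilon>x\{v_a(1)\log p/N\}^{1/2}\big]\le\min(1,4p^{2-cx}).$$
We have $sv_a(1)\log p/N\le\rho_*^2$. This is immediate for $a>1$, and for $a<1$ it follows from $sv_a(1)=v$. Hence, for all $x>0$,
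$$\operatorname{pr}(\sqrt s\,\epsilon>x\rho_*)\le Ce^{-cx}. \tag{S1.5}$$

Let $H^*$ be $-\beta/\|\beta\|$ or $-\nabla/\|\nabla\|_F$, according to the problem. It is feasible in (3.2). Because $-\beta=\Sigma_1^{-1}\delta$ in the location problem and $-\nabla=\Sigma_1^{-1}\Delta\Sigma_2^{-1}$, Condition 1 gives $\langle H^*,\Phi_2-\Phi_1\rangle\ge C_e^{-4}\rho$. It follows that
$$\langle\hat H,\hat\Phi_2-\hat\Phi_1\rangle\ge C_e^{-4}\rho-2\sqrt s\,\epsilon.$$
For a new set from Class 2, the decision statistic is therefore at least
$$\langle\hat H,\Phi(\mathcal X^\dagger)-\Phi_2\rangle+\tfrac12C_e^{-4}\rho-2\sqrt s\,\epsilon.$$
Given the training data, the first term is centred with variance at most $Cv\le C\rho_*^2$, by Lemma 1(ii). Now (S1.1) and (S1.5) bound the error probability by $Ce^{-cL}$. Class 1 is symmetric.

**(ii)** *Case 1: $v\ge s\log p/(Nm)$.* Here $\rho^2\le2L^2v$. Take $\mu_1=0$ and $\Sigma_1=I$, and let $u$ be flat on $k$ coordinates.

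- For location, take $k=s$, $\mu_2=\rho u$ and $\Sigma_2=I$.
- For scatter, take $k=\lfloor\sqrt s\rfloor$, $\mu_2=0$ and $\Sigma_2=I+\rho uu^\top$.

For small $L$, both choices lie in $\Theta(s,\rho)$. In both, $k^{1/\alpha}\asymp s^{1/a}$ and $k\le m^\alpha$. We apply Lemma 2 with a single nonzero $\Gamma_j$.

If $a>1$, choose $T_j\in(k^{1/\alpha}/2,k^{1/\alpha}]$ and $\Gamma_j=uu^\top$. Take $w_j=\rho u$ for location and $W_j=\rho uu^\top$ for scatter. Here $m/T_j\asymp1/v$.

If $a<1$, choose $j=J$ and $\Gamma_J=\gamma uu^\top$, where $\gamma=km^{-\alpha}$. For location, take $w_J=\rho\gamma^{-1/2}u$, and note that $\gamma=v$. For scatter, take $W_J=\rho\gamma^{-1}uu^\top$, and note that $\gamma^2\asymp v$.

In all cases $\|W_j\|_{op}\le CL\le c_1$ and $\mathrm{KL}\le C\rho^2/v\le CL^2$. By (S1.2), the Bayes risk is at least $1/2-CL$.

*Case 2: $v<s\log p/(Nm)$.* We use independent observations and the standard chi-square method for sparse mixtures. Put $b=\rho/\sqrt s$, so that $b^2\le2L^2\log p/(Nm)\le1/2$ for small $L$.

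Let $\mathcal S$ be a uniformly chosen set of $s$ coordinates. Class 1 is $N(0,I)$. Class 2 is $N(b1_{\mathcal S},I)$ for location and $N\{0,I+b\operatorname{diag}(1_{\mathcal S})\}$ for scatter.

Let $\mathbb P_y$ be the law of all the data, averaged over $\mathcal S$, when the new set has label $y$. Let $\mathbb P_0$ be the law under which every observation is $N(0,I)$. At most $2Nm$ observations come from Class 2.

In the second moment of the likelihood ratio, each coordinate shared by two supports contributes a factor $e^{b^2}$ or $(1-b^2)^{-1/2}\le e^{b^2}$ per such observation. With $\mathcal S'$ an independent copy of $\mathcal S$,
$$1+\chi^2(\mathbb P_y\|\mathbb P_0)\le\mathbb E\exp(2Nmb^2|\mathcal S\cap\mathcal S'|)\le\exp\{(s^2/p)(p^{4L^2}-1)\}.$$
The last step bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4).

For $4L^2\le1/6$, the exponent is at most $4L^2p^{-1/6}\log p\le CL^2$. Thus $\mathbb P_1$ and $\mathbb P_2$ are within $CL$ in total variation. Every classifier then has average risk at least $1/2-CL$. ∎

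## S2. Proofs of Supporting Lemmas

### Proof of Lemma 1

Put $\psi_t=\|A_t^\top H\|_F$. The covariance bound and Condition 2 give
$$\sum_t\psi_t^2\le C_e\|H\|_F^2,\qquad \psi_t\le C_{TS}\,\omega(H)(1+t)^{-\nu}. \tag{S2.1}$$
If $H$ is a vector, the lag-$t$ part of $H^\top\bar U$ has variance $\psi_t^2/m$.

There is a similar bound for quadratic forms. Let $x\sim N(0,I)$ and $z$ be centred and jointly normal, with $G=\operatorname{cov}(x,z)$. Since $G^\top G\preceq\operatorname{cov}(z)$,
$$\operatorname{var}(x^\top z)=\mathbb E\|z\|^2+\operatorname{tr}(G^2)\le2\mathbb E\|z\|^2.$$
Take $x=(\xi_{i-t})_{i\le m}$ and $z=(A_t^\top HY_i)_{i\le m}$, where the $Y_i$ are linear in the innovations and $\operatorname{cov}(Y_i)\preceq C_eI$. This gives
$$\operatorname{sd}\Big\{\frac1m\sum_i(A_t\xi_{i-t})^\top HY_i\Big\}\le(2C_e/m)^{1/2}\psi_t. \tag{S2.2}$$

**(i)** Use the first bound of (S2.1) for $t<T$ and the second for $t\ge T$. Then
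$$\sum_t\psi_t\le(C_eT)^{1/2}+CT^{\alpha/2}T^{1-\nu}\le C\sqrt T.$$
Both variance bounds follow by summing standard deviations over $t$, with $Y_i=U_i$ in (S2.2).

**(ii)** Put $T=\lceil s^{1/a}\rceil$. Since $s^{1/a}\le m$, we have $T/m\le2v_a(s)$.

Let $H$ be a vector. If $\nu>1$, then $|H|_T\le\sqrt2$ and part (i) applies. If $\nu<1$, split the lags at $m$ to obtain
$$\operatorname{sd}(H^\top\bar U)\le m^{-1/2}\sum_{t<m}\psi_t+\Big(\sum_{t\ge m}\psi_t^2\Big)^{1/2}\le C\sqrt s\,m^{-\alpha/2}.$$

Now let $H$ be square. Write $U_i=U_i'+U_i''$, where $U_i'$ contains the lags $t<T$. Then
$$U_i^\top HU_i=(U_i')^\top HU_i+(U_i')^\top H^\top U_i''+(U_i'')^\top HU_i''.$$
Apply (S2.2) and the first bound of (S2.1) to $H$ and to $H^\top$. The averages of the first two terms have variance at most $CT/m$.

For the third term, put $\nu'=\min(\nu,7/8)$ and $\alpha'=2\nu'-1$. Every entry of $\operatorname{cov}(U_i'',U_{i+l}'')$ is at most
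$$\zeta_l=C_{TS}^2\sum_{t\ge T}t^{-\nu}(t+|l|)^{-\nu}\le CT^{\alpha'-\alpha}(T+|l|)^{-\alpha'}$$
in absolute value. To see the inequality, replace $\nu$ by $\nu'$ at the cost of the factor $T^{\alpha'-\alpha}$, and split the sum at $t=T+|l|$.

By the normal fourth-moment formula, each entry of $m^{-1}\sum_iU_i''(U_i'')^\top$ has variance at most $(2/m)\sum_{|l|<m}\zeta_l^2$. Since $\|H\|_1\le\sqrt s$, the average of the third term has variance at most $(2s/m)\sum_{|l|<m}\zeta_l^2$.

If $a>1$, then $2\alpha'>1$, and this is at most $CsT^{1-a}/m\le CT/m$. If $a<1$, then $\alpha'=\alpha$, and it is at most $Csm^{-a}$. ∎

### Proof of Lemma 2

Our construction uses more than $p$ innovations per time step, whereas (2.1) allows only $p$. The next lemma removes the excess. Its first step is the familiar minimum-delay property of the Wold representation.

**Lemma 3.** *Let $U_i=\sum_{t\ge0}B_t\eta_{i-t}$, where the $\eta_i$ are independent $N(0,I_d)$ and $B_0B_0^\top\succ0$. Suppose that, for $t\ge1$, the rows of $B_t$ have norm at most $bt^{-\nu}$ and the rows of $B_t-B_{t+1}$ have norm at most $bt^{-\nu-1}$. Then $U_i=\sum_{t\ge0}A_t\xi_{i-t}$ with independent $N(0,I_p)$ innovations, and the rows of $A_t$ have norm at most $Cbt^{-\nu}$ for $t\ge1$.*

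*Proof.* The process is Gaussian and purely nondeterministic, and its one-step prediction error covariance dominates $B_0B_0^\top$. Wold's decomposition therefore gives a representation with independent $N(0,I_p)$ innovations $\xi_i$. The entries of $\xi_i$ lie in the closed linear span of the entries of $\{\eta_l:l\le i\}$.

Fix a coordinate, and let $a_t$ and $b_t$ be the corresponding rows of $A_t$ and $B_t$. Project that coordinate of $U_t$, and of $U_t-U_{t+1}$, on the span of $\{\xi_l:l\le0\}$ and on the larger span of $\{\eta_l:l\le0\}$. Comparing variances gives
$$\sum_{l\ge t}\|a_l\|^2\le\sum_{l\ge t}\|b_l\|^2,\qquad \sum_{l\ge t}\|a_l-a_{l+1}\|^2\le\sum_{l\ge t}\|b_l-b_{l+1}\|^2.$$
By telescoping and the Cauchy–Schwarz inequality, for $t\ge1$,
$$\|a_t\|^2=\sum_{l\ge t}\langle a_l-a_{l+1},a_l+a_{l+1}\rangle\le Cb^2\,t^{-\nu-1/2}\,t^{-\nu+1/2}=Cb^2t^{-2\nu}.\qquad∎$$

We now prove Lemma 2. Fix a small constant $\epsilon>0$ and put $c_1=\epsilon^2/2$. We construct $X_i=Y_i+Z_i+G_i$ from three independent processes.

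*Step 1: the mean difference.* Let $\tau=\max_j\|w_j\|/\sqrt{T_j}$. If $\tau=0$, set $Y_i=0$. Otherwise put $u_j=\Gamma_j^{1/2}w_j/(\tau\sqrt{T_j})$, so that $u_ju_j^\top\preceq\Gamma_j$. Define
$$g_j(t)=\frac{2\sqrt{T_j}}{T_j+1}\Big(1-\frac t{T_j}\Big)_+,\qquad Y_i=\epsilon\sum_ju_j\sum_{t\ge0}g_j(t)\eta_{i-t}.$$
The scalars $\eta_i$ are independent, with law $N(0,1)$ in Class 1 and $N(\tau/\epsilon,1)$ in Class 2. Since $\sum_tg_j(t)=\sqrt{T_j}$, the mean of $Y_i$ is $0$ in Class 1 and $\delta$ in Class 2.

The vector $(Y_1,\dots,Y_m)$ involves at most $2m$ of the $\eta_i$, so its divergence is at most $m\tau^2/\epsilon^2$. All scales share the same innovations, which is why the cost is a maximum over $j$ rather than a sum.

We also have $\sum_tg_j(t)g_l(t)\le2\cdot2^{-|j-l|/2}$. The matrix of these inner products has row sums at most $12$. Therefore
$$\operatorname{cov}(Y_i)\preceq12\epsilon^2\sum_ju_ju_j^\top\preceq12\epsilon^2I.$$

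*Step 2: the covariance difference.* We superpose autoregressions, as in Granger's (1980) construction of long memory. Write $W_j=\sum_r\gamma_{jr}o_{jr}o_{jr}^\top$ with an orthonormal basis $(o_{jr})_r$, and put
$$Z_i=\epsilon\sum_j\Gamma_j^{1/2}\sum_ro_{jr}z_{jr,i}.$$
The $z_{jr}$ are independent stationary centred Gaussian AR(1) processes. Their innovation variance is $\sigma_j^2=1/(4T_j)$ in both classes. Their stationary variance is $v_1=1$ in Class 1 and $v_2=1+\gamma_{jr}/\epsilon^2\in[1/2,3/2]$ in Class 2. The autoregressive coefficient is thus $\varphi_y=(1-\sigma_j^2/v_y)^{1/2}$, and
$$1-\frac1{2T_j}\le\varphi_y^2\le1-\frac1{6T_j},\qquad |\varphi_1-\varphi_2|\le2\sigma_j^2|v_2-1|. \tag{S2.3}$$
The covariance of $Z_i$ is $\epsilon^2\sum_j\Gamma_j\preceq\epsilon^2I$ in Class 1. In Class 2 it is that matrix plus $\Delta$.

By the chain rule, the divergence for $(z_{jr,1},\dots,z_{jr,m})$ is
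$$\frac12\Big(\log v_2+\frac1{v_2}-1\Big)+\frac{(m-1)(\varphi_1-\varphi_2)^2}{2\sigma_j^2}\le\Big(1+\frac m{2T_j}\Big)(v_2-1)^2\le\frac{2m}{T_j}\,\frac{\gamma_{jr}^2}{\epsilon^4}.$$
The divergence for $Z$ is therefore at most $2\epsilon^{-4}\sum_j(m/T_j)\|W_j\|_F^2$.

*Step 3: the marginals.* In both classes, let the $G_i$ be independent and normal, with mean $\mu_1$ and covariance $\Sigma_1-\operatorname{cov}(Y_i)-\epsilon^2\sum_j\Gamma_j$. This matrix is positive definite when $13\epsilon^2<C_e^{-1}$.

Then $X_i\sim N(\mu_y,\Sigma_y)$ in Class $y$. By independence and the data processing inequality, the divergence for the set is at most the sum of the bounds in Steps 1 and 2. This is the asserted bound.

*Step 4: the decay condition.* In either class, $X_i-\mu_y$ is a causal linear process. Call its coefficients $B_t$. Step 3 ensures that $B_0B_0^\top\succ0$.

For $t\ge1$, only $Y$ and $Z$ contribute to $B_t$. The function $g_j$ vanishes for $t\ge T_j$, is at most $2T_j^{-1/2}$, and has increments at most $2T_j^{-3/2}$. By (S2.3), $\varphi_y^t\le e^{-t/(12T_j)}$ and $1-\varphi_y\le1/(2T_j)$.

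Since $(\Gamma_j)_{ii}\le T_j^{-\alpha}$, each row of $B_t$ has norm at most
$$C\epsilon\sum_jT_j^{-\nu}e^{-t/(12T_j)}\le C\epsilon t^{-\nu},$$
and each row of $B_t-B_{t+1}$ has norm at most
$$C\epsilon\sum_jT_j^{-\nu-1}e^{-t/(12T_j)}\le C\epsilon t^{-\nu-1}.$$
Lemma 3 gives a representation (2.1) that satisfies Condition 2 for all $t\ge1$, once $\epsilon$ is small enough. At $t=0$, each row has squared norm at most $\max_i(\Sigma_y)_{ii}\le C_e\le C_{TS}^2$. Hence $A\in\mathcal A(\theta)$. ∎

## Bibliography

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Annals of Statistics*, 43:1535–1567.

Bergh, J. and Löfström, J. (1976). *Interpolation Spaces: An Introduction*. Springer.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Annals of Statistics*, 49:1537–1568.

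Chen, X., Xu, M. and Wu, W. B. (2016). Regularized estimation of linear functionals of precision matrices for high-dimensional time series. *IEEE Transactions on Signal Processing*, 64:6459–6470.

Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics*, 14:227–238.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Holmstedt, T. (1970). Interpolation of quasi-normed spaces. *Mathematica Scandinavica*, 26:177–199.

Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Sparse classification boundaries. arXiv:0903.4807.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Juditsky, A. and Nemirovski, A. (2016). Hypothesis testing via affine detectors. *Electronic Journal of Statistics*, 10:2204–2242.

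Jung, S. and Qiao, X. (2014). A statistical approach to set classification by feature selection with applications to classification of histopathology images. *Biometrics*, 70:536–545.

Kailath, T. (1967). The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15:52–60.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Annals of Statistics*, 49:1081–1112.

Plan, Y. and Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Transactions on Information Theory*, 59:482–494.

Ren, Z., Jung, S. and Qiao, X. (2022). Covariance-engaged classification of sets via linear programming. *Statistica Sinica*, 32:1515–1540, with supplementary material.

Shu, H. and Nan, B. (2019). Estimation of large covariance and precision matrices from temporally dependent observations. *Annals of Statistics*, 47:1321–1350.

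Steland, A. and von Sachs, R. (2017). Large-sample approximations for variance-covariance matrices of high-dimensional time series. arXiv:1704.06230.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Verdú, S. and Poor, H. V. (1984). On minimax robustness: a general approach and applications. *IEEE Transactions on Information Theory*, 30:328–340.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*, 210–268. Cambridge University Press.

Wang, Y., Yang, P. and Tsybakov, A. B. (2024). Minimax estimation of functionals in sparse vector model with correlated observations. arXiv:2407.14778.

Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.
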